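\documentclass[a4paper,10pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\vEU}{v_{\text{EU28}}}
\newcommand{\vPL}{v_{-\text{PL}}}

\begin{document}

\title[Lisbon voting rules of dimension 11]{Lisbon voting rules of dimension 11: a new record from the 2014 EU Council without Poland's vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the 2014 population data, the Lisbon rule of the full Council of the European Union is known to have dimension 8, the largest value established so far for a real-world voting rule. We show that, for the same data, the Lisbon rule which applies when all member states except Poland vote has dimension exactly 11. Its dimension stays at least 9 if the relative populations move by up to $0.68\%$ in $\Vert\cdot\Vert_1$-distance. For the full Council we prove that the dimension is exactly 8 for all positive relative population vectors within distance $1.25\%$ of the 2014 data. The lower bounds rest on the Borsuk--Ulam theorem, and no proof requires a computer.
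\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}
\noindent
A rule for collective yes-or-no decisions is called a \emph{weighted game} if it amounts to adding up the weights of the supporters and comparing the sum with a quota. Every monotone rule, or \emph{simple game}, can be expressed by asking a proposal to pass several such tests at once. The least possible number of tests is the \emph{dimension} of the game \cite{TZ93}. It can be huge in theory, but for a long time no institution was known to go beyond 3. That value is attained by the Council of the European Union (EU Council) under the Treaty of Nice \cite{Freixas} and by the Legislative Council of Hong Kong \cite{CheungNg}.

The Treaty of Lisbon changed this. A motion now passes in the EU Council if its supporters make up (i)~at least 55\% of the member states and (ii)~at least 65\% of the population, or if (iii)~fewer than four states withhold their support. Kurz and Napel \cite{KN} studied the resulting game $\vEU$ for the 28 populations of 2014. They placed its dimension between 7 and 13\,368, and showed that the lower bound survives changes of the relative population vector by up to $0.68\%$ in $\Vert\cdot\Vert_1$-distance. Chen, Cheung and Ng \cite{CCN} reduced the upper bound to 24, and Kober and Weltge \cite{KW} raised the lower bound to 8. Recently Ley, Merkert and Strautz \cite{LMS} found a representation with eight weighted games by a computer search, so the dimension of $\vEU$ is 8. They obtained the same value for the data of 2020, 2021 and 2026, and report 8 as the largest dimension known for a rule used by a major political institution.

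We show that the Lisbon rules themselves contain a game of higher dimension. In several procedures the treaties exclude the state concerned from the vote and apply the percentages to the remaining ones. Let $\vPL$ be the game that arises from the 2014 data when the excluded state is Poland, as in the excessive deficit procedure which the Council closed in June 2015. We prove that \emph{the dimension of $\vPL$ is exactly~$11$}. To our knowledge this is a new record among real-world voting rules. The value 11 persists within distance $0.06\%$ of the data, and the dimension remains above the previous record within distance $0.68\%$.

For the full Council we strengthen the robustness result of \cite{KN} in both the value and the radius: the dimension is \emph{exactly $8$ within distance $1.25\%$} of the 2014 data. This contains the 2014 results of \cite{KW} and \cite{LMS}, which are stated for a single population vector.

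Two general tools are behind these results. One is an explicit representation of Lisbon-type rules whose size can be read off from a few sums of three populations. The other is a lower bound that adapts the topological proofs of Kneser's conjecture \cite{Lovasz,Barany,Schrijver} to voting games. Applying them takes only additions that can be checked by hand.

\section{Notation and definitions}
\noindent
We follow the terminology of \cite{KN,TZ99}. A \emph{simple game} on a finite set $N$ is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$. A coalition $T$ is \emph{winning} if $v(T)=1$ and \emph{losing} otherwise. For $w\in\mathbb{R}^N$ write $w(T)=\sum_{i\in T}w_i$. The game is \emph{weighted} if there are $w\ge 0$ and $q>0$ such that $T$ wins iff $w(T)\ge q$. In the intersection $u_1\wedge\dots\wedge u_m$ a coalition wins iff it wins in each $u_i$. The \emph{dimension} of $v$ is the least $m$ for which $v$ is an intersection of $m$ weighted games.

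It is convenient to work with the players who do not support a motion. We say that $B\subseteq N$ is \emph{blocking} if $N\setminus B$ is losing. A game is then weighted iff its blocking sets are described by one inequality $w(B)>t$, where $w\ge0$ and $0\le t<w(N)$. A set is blocking in an intersection iff it is blocking in at least one of the constituent games.

\begin{definition}
\label{def_lisbon}
Let $|N|=n\ge 7$, let $p\in\mathbb{R}^N_{>0}$ be a population vector, and put $c=0.35\,p(N)$. In the \emph{Lisbon game} with populations $p$, a set $B$ is blocking iff
$$
|B|>0.45\,n\qquad\text{or}\qquad \bigl(\,|B|\ge 4\ \text{ and }\ p(B)>c\,\bigr).
$$
We call $e(B)=p(B)-c$ the \emph{excess} of $B$. A set of three players with positive excess is a \emph{heavy triple}.
\end{definition}

This restates provisions (i)--(iii). The heavy triples are the sets which fail to block only because of~(iii). Populations are positive throughout the paper, and the game depends only on the \emph{relative population vector} $pop=p/p(N)$.

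\section{Lisbon voting rules with full and partial participation}
\label{sec_rules}
\noindent
Table~\ref{table_pop} contains the Eurostat figures on which \cite{KN,CCN,KW,LMS} are based. We refer to the six largest states by the numbers $1,\dots,6$ and to the others by two-letter codes. From now on populations are measured in thousands.

\begin{table}[ht]
\begin{center}
\small
\setlength\tabcolsep{4pt}
\begin{tabular}{llrrp{8pt}llrr}
\hline
 & State & Inhabitants & Thousands && & State & Inhabitants & Thousands\\
\hline
1 & Germany & 80\,780\,000 & 80780 && AT & Austria & 8\,507\,786 & 8508\\
2 & France & 65\,856\,609 & 65857 && BG & Bulgaria & 7\,245\,677 & 7246\\
3 & United Kingdom & 64\,308\,261 & 64308 && DK & Denmark & 5\,627\,235 & 5627\\
4 & Italy & 60\,782\,668 & 60783 && FI & Finland & 5\,451\,270 & 5451\\
5 & Spain & 46\,507\,760 & 46508 && SK & Slovakia & 5\,415\,949 & 5416\\
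6 & Poland & 38\,495\,659 & 38496 && IE & Ireland & 4\,604\,029 & 4604\\
RO & Romania & 19\,942\,642 & 19943 && HR & Croatia & 4\,246\,700 & 4247\\
NL & Netherlands & 16\,829\,289 & 16829 && LT & Lithuania & 2\,943\,472 & 2943\\
BE & Belgium & 11\,203\,992 & 11204 && SI & Slovenia & 2\,061\,085 & 2061\\
GR & Greece & 10\,992\,589 & 10993 && LV & Latvia & 2\,001\,468 & 2001\\
CZ & Czech Republic & 10\,512\,419 & 10512 && EE & Estonia & 1\,315\,819 & 1316\\
PT & Portugal & 10\,427\,301 & 10427 && CY & Cyprus & 858\,000 & 858\\
HU & Hungary & 9\,879\,000 & 9879 && LU & Luxembourg & 549\,680 & 550\\
SE & Sweden & 9\,644\,864 & 9645 && MT & Malta & 425\,384 & 425\\
\hline
\end{tabular}
\smallskip
\caption{Populations on 1 January 2014, from \cite{KN}; the total is 507\,416\,607}
\label{table_pop}
\end{center}
\end{table}

The game $\vEU$ is the Lisbon game of all 28 states. It has $c\approx177596$.

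When not all members take part in a vote, Article~238(3)(a) of the Treaty on the Functioning of the European Union \cite{TFEU} applies (i) and (ii) to the participating states. It further requires a blocking minority to have at least one member more than the smallest number of participants that represent over 35\% of the participating population. Article~126(13) prescribes this rule for excessive deficit procedures, without the vote of the state concerned. If that state is outside the euro area, all the other states vote. An instance is the Council's decision of 19~June 2015, under Article~126(12), to close the procedure for Poland \cite{Poland}.\footnote{We adopt the conventions of the literature on $\vEU$. We disregard the option, available until March 2017, to request a vote under the older rules. We also use Table~\ref{table_pop} rather than the figures annexed each year to the Council's Rules of Procedure, which need not coincide with it. Proposition~\ref{prop_nine} shows that exceeding 8 does not depend on the precise figures.}

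The 27 states other than Poland have $468\,920\,948$ inhabitants, so $c\approx164122$. The two largest have population $146637<c$ and the three largest have $210945>c$. A blocking minority therefore again needs four members, and the rule is precisely the Lisbon game of these 27 states. We denote it by $\vPL$. In both $\vEU$ and $\vPL$ the condition $|B|>0.45\,n$ reads $|B|\ge13$.

\section{Trades and bounding strategy}
\label{sec_strategy}
\noindent
We begin with the \emph{upper bound}. As in \cite{CCN,LMS}, one constituent game takes care of the membership requirement and the others are modifications of the population weights. Here these modifications are given by a formula.

\begin{lemma}
\label{lemma_upper}
Consider a Lisbon game on $\{1,\dots,n\}$ with $p_1\ge\dots\ge p_n$ and $p_1+p_2\le c$. Let $\alpha$ be the number of heavy triples of the form $\{a,a+1,a+2\}$, and $\beta$ the number of heavy triples of the form $\{a,b,b+1\}$ with $a<b$. Then the dimension is at most $2+\alpha+\beta$.
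\end{lemma}

\begin{proof}
A sufficiently small increase of $c$ does not alter the family of sets with $p(B)>c$, so we may assume $p_1+p_2<c$. The triple $\{a,a+1,a+2\}$ is heavy iff $a\le\alpha$. For $a\le\alpha$ let $m_a$ be the largest $b>a$ for which $\{a,b,b+1\}$ is heavy. Then $\beta$ is the number of pairs $(a,b)$ with $a\le\alpha$ and $a<b\le m_a$. Define $1+\alpha+\beta$ vectors as follows, all unspecified entries being zero:
\begin{itemize}
\item $w^0$ agrees with $p$ on $\{\alpha+1,\dots,n\}$;
\item for $a\le\alpha$, the vector $w^a$ agrees with $p$ on $\{a\}\cup\{m_a+1,\dots,n\}$;
\item for $a\le\alpha$ and $a<b\le m_a$, the vector $w^{a,b}$ agrees with $p$ on $\{a,b\}$, and $w^{a,b}_i=\min\{p_i,\,c-p_a-p_b\}$ for $i>b$.
\end{itemize}
Each of these vectors $w$ satisfies $0\le w\le p$, and its three largest entries sum to at most $c$. For $w^0$ and $w^a$ this holds because the support contains no heavy triple, and for $w^{a,b}$ because of the truncation. Hence $w(B)>c$ implies $|B|\ge4$ and $p(B)>c$.

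Conversely, let $|B|\ge 4$ and $p(B)>c$, and let $a<b$ be the two smallest elements of $B$. If $a>\alpha$ then $w^0(B)=p(B)$. If $a\le\alpha$ and $b>m_a$ then $w^a(B)=p(B)$. Otherwise $w^{a,b}$ is defined. Either $w^{a,b}(B)=p(B)$, or the weight of some $i\in B$ was truncated. In the latter case $\{a,b,i\}$ has weight $c$, and a fourth member of $B$ adds a positive weight. So one of the vectors satisfies $w(B)>c$.

The blocking sets are thus exactly the sets which satisfy $|B|>0.45\,n$ or one of the inequalities $w(B)>c$. Inequalities with $w(N)\le c$ can be dropped.
\end{proof}

\begin{corollary}
\label{cor_upper}
Under the assumptions of Lemma~\ref{lemma_upper}, the dimension is at most $11$ if $p_1+p_5+p_6\le c$. It is at most $8$ if, in addition, $p_2+p_4+p_5\le c$.
\end{corollary}

\begin{proof}
The first condition forces $b\le4$ in every heavy triple $\{a,b,b+1\}$, so $\alpha\le3$ and $\beta\le6$. The second excludes $\{2,4,5\}$ and $\{3,4,5\}$ as well, so $\alpha\le2$ and $\beta\le 4$.
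\end{proof}

We turn to the \emph{lower bound}. Call two blocking sets $B,B'$ \emph{incompatible} if there are non-blocking sets $H,H'$ whose indicator vectors satisfy $\mathbf{1}_H+\mathbf{1}_{H'}=\mathbf{1}_B+\mathbf{1}_{B'}$. The complements of the four sets then form a \emph{2-trade} \cite{TZ99}. Kurz and Napel used cliques in the resulting \emph{incompatibility graph}, and Kober and Weltge used the chromatic number of a related hypergraph. We need the following case of their argument.

\begin{observation}[cf.\ \cite{KN,KW}]
\label{obs_color}
The dimension of a simple game is at least the chromatic number of its incompatibility graph.
\end{observation}

Indeed, given a representation, color each blocking set by a constituent game in which it is blocking. Incompatible sets get different colors, because $w(B),w(B')>t\ge w(H),w(H')$ contradicts $w(B)+w(B')=w(H)+w(H')$.

In a Lisbon game, two barely blocking sets tend to be incompatible if they contain different large states and \emph{disjoint} sets of small states. Disjointness is the adjacency relation of Kneser graphs, whose chromatic number can far exceed their clique number \cite{Lovasz}. This suggests the next definition. A set of integers is \emph{stable} if it contains no two consecutive numbers.

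\begin{definition}
A \emph{scheme with $d$ levels} specifies, for each $\ell\in\{1,\dots,d\}$, an integer $k_\ell\ge0$, an interval $J_\ell$ of $\ell+2k_\ell-2$ consecutive integers, and a set $B_\ell(S)\subseteq N$ for each stable $S\subseteq J_\ell$ with $|S|=k_\ell$. The sets $B_\ell(S)$ and $B_{\ell'}(S')$ are \emph{linked} if $\ell\ne\ell'$ and $S\cap S'=\varnothing$.
\end{definition}

\begin{lemma}
\label{lemma_BU}
If the sets of a scheme with $d$ levels are colored so that linked sets receive different colors, then at least $d$ colors are used.
\end{lemma}

The proof follows the arguments of B\'ar\'any \cite{Barany} and Schrijver \cite{Schrijver}, with Gale's lemma realized on the moment curve as in \cite[Sec.~3.5]{Matousek}. When all $k_\ell$ are equal, the underlying graph lies in the categorical product of a complete graph and a Kneser graph; topological bounds for such products are known, see \cite{SZ}. What matters for us is that $k_\ell$ may depend on the level. We use the Borsuk--Ulam theorem in the following form \cite[Thm.~2.1.1]{Matousek}: for every continuous map $F$ from the unit sphere of $\mathbb{R}^d$ to $\mathbb{R}^{d-1}$ there is a point $x$ with $F(x)=F(-x)$.

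\begin{proof}
Let $\Sigma$ be the unit sphere of $\mathbb{R}^d$. For $x\in\Sigma$ put
$$
f_x(t)=\sum_{\ell=1}^d x_\ell\,t^{\ell-1},\qquad P(x)=\{j\in\mathbb{Z}\colon (-1)^jf_x(j)>0\}.
$$
Then $P(x)\cap P(-x)=\varnothing$. Write $J_\ell=\{a_\ell+1,\dots,a_\ell+\ell+2k_\ell-2\}$ and $\sigma_\ell=(-1)^{a_\ell+\ell}$.

We claim that if $f_x$ has degree $\ell-1$ and $\sigma_\ell x_\ell>0$, then $P(x)\cap J_\ell$ contains a stable set of size $k_\ell$. Scan $J_\ell$ from left to right. If the current number lies in $P(x)$, select it and skip its successor; otherwise reject it. The selected numbers form a stable set. Suppose there are fewer than $k_\ell$ of them. Then at most $2k_\ell-2$ numbers are selected or skipped, so at least $\ell$ are rejected. Let $j_1<\dots<j_\ell$ be the first rejected ones. The elements of $J_\ell$ below $j_h$ are $h-1$ rejected numbers and some complete pairs of a selected and a skipped number. Hence $j_h\equiv a_\ell+h \pmod 2$, and $(-1)^{a_\ell+h}f_x(j_h)\le0$. Lagrange interpolation gives
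$$
x_\ell=\sum_{h=1}^{\ell}\frac{f_x(j_h)}{\prod_{g\ne h}(j_h-j_g)},
$$
where the $h$-th denominator has sign $(-1)^{\ell-h}$. So $\sigma_\ell x_\ell\le0$. This contradiction proves the claim.

Now assume that the colors $1,\dots,d-1$ suffice. Let $U_i$ be the set of all $x\in\Sigma$ for which some $B_\ell(S)$ of color $i$ satisfies $\sigma_\ell x_\ell>0$ and $S\subseteq P(x)$. Each $U_i$ is open. It contains no antipodal pair: if $(\ell,S)$ witnesses $x\in U_i$ and $(\ell',S')$ witnesses $-x\in U_i$, then $\ell\ne\ell'$ and $S\cap S'=\varnothing$, so two linked sets have color $i$. By the claim, applied to the last non-zero coordinate of $x$, at least one of $x$ and $-x$ lies in some $U_i$ for every $x\in\Sigma$. For that $i$, the continuous function $F_i=\operatorname{dist}(\,\cdot\,,\Sigma\setminus U_i)$ is positive at exactly one of $x$ and $-x$. Thus $F=(F_1,\dots,F_{d-1})$ contradicts the Borsuk--Ulam theorem.
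\end{proof}

The next lemma collects what has to be checked for the Council. It includes a safety margin $\mu$ for population changes. One further color comes from the 13 smallest states, an idea taken from \cite{KN,KW}.

\begin{lemma}
\label{lemma_margin}
Let $N$, $p$, $pop$ and $e$ be those of $\vEU$ or of $\vPL$, and let $\mu>0$. Suppose that a scheme with $d$ levels has the following properties.
\begin{enumerate}
\item[(a)] Each of its sets $B$ meets $\{1,2,3,4\}$ and satisfies $4\le|B|\le8$ and $\mu<e(B)\le16000$.
\item[(b)] Any two linked sets $B,B'$ satisfy $|B|+|B'|\le15$, and there is a triple $H$ with $B\cap B'\subseteq H\subseteq B\cup B'$ whose \emph{slack} $e(H)-e(B)-e(B')$ is at least $\mu$.
\end{enumerate}
Then every Lisbon game on $N$ whose relative population vector $pop'$ satisfies $\Vert pop-pop'\Vert_1\le 2\mu/p(N)$ has dimension at least $d+1$.
\end{lemma}

\begin{proof}
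Scale the new populations to the total $p(N)$. The changes sum to zero and their absolute values sum to at most $2\mu$, so the excess of any set changes by at most $\mu$. By (a), all sets of the scheme are blocking in the new game.

For linked sets $B,B'$ put $H'=(B\cap B')\cup\bigl((B\cup B')\setminus H\bigr)$. Then $\mathbf{1}_H+\mathbf{1}_{H'}=\mathbf{1}_B+\mathbf{1}_{B'}$. Hence $|H'|\le12$ and $e(H')=e(B)+e(B')-e(H)\le-\mu$. Neither $H$ nor $H'$ is blocking in the new game, so $B$ and $B'$ are incompatible.

The set $Z$ of the 13 states BG, \dots, MT is blocking. Given a set $B$ of the scheme, choose $a\in B\cap\{1,2,3,4\}$ and distinct $y,z\in Z\setminus B$. The sets $(B\setminus\{a\})\cup\{y,z\}$ and $(Z\setminus\{y,z\})\cup\{a\}$ have at most 12 members. Since $60000<p_a<81000$, $p_y+p_z<13000$, $p(Z)<43000$ and $c>164000$, both have excess below $-31000<-\mu$. So $Z$ is incompatible with $B$ in the new game. By Lemma~\ref{lemma_BU} the incompatibility graph needs $d+1$ colors, and Observation~\ref{obs_color} applies.
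\end{proof}

\section{The dimensions of $\vPL$ and $\vEU$}
\label{sec_bounds}
\noindent
The games are defined by the exact populations, but we calculate with the rounded entries of Table~\ref{table_pop} and the rounded values of $c$. For a set with at most 12 members this changes the excess by less than 7. The same holds for a slack, which equals $-e(H')$ with $|H'|\le 12$. All margins below allow for this error. When Corollary~\ref{cor_upper} is applied to changed populations, we use the fact that sorting two vectors does not increase their $\Vert\cdot\Vert_1$-distance. We abbreviate $\{2,3,4\}$ by $234$ and so on, and write $S=\{s_1<s_2<\cdots\}$.

\begin{proposition}
\label{prop_eleven}
The game $\vPL$ has \emph{dimension exactly $11$}. So does every Lisbon game on the same $27$ states whose relative population vector is within $\Vert\cdot\Vert_1$-distance $0.06\%$ of that of $\vPL$.
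\end{proposition}

\begin{proof}
The first, fifth and sixth largest participants are Germany, Spain and Romania, with joint population $147231$. This and $p_1+p_2=146637$ are more than $16000$ below $c$. So Corollary~\ref{cor_upper} gives the upper bound 11 throughout the stated range. For the lower bound we apply Lemma~\ref{lemma_margin} with $d=10$ and $\mu=150$; note that $2\mu/p(N)>0.06\%$.

\smallskip\noindent\emph{The scheme.} Form 13 disjoint groups of states:
\begin{center}
\small
\setlength\tabcolsep{3pt}
\begin{tabular}{c|ccccccccccccc}
$j$ & 1&2&3&4&5&6&7&8&9&10&11&12&13\\
\hline
$X_j$ & RO & NL,\,LT & BE & PT & GR & HU & CZ & SE & FI,\,HR & DK,\,IE & AT,\,EE & BG & SK\\
$p(X_j)$ & 19943&19772&11204&10427&10993&9879&10512&9645&9698&10231&9824&7246&5416
\end{tabular}
\end{center}
The first two groups are about twice as large as the following ones. To compensate for this, define
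\begin{equation}
\label{eq_trim}
X(S)=\bigcup_{j\in S\setminus\{\max S\}}X_j\quad\text{if }S\cap\{1,2\}\ne\varnothing,\qquad
X(S)=\bigcup_{j\in S}X_j\quad\text{otherwise.}
\end{equation}
We take $J_\ell=\{1,\dots,\ell+2k_\ell-2\}$ and $B_\ell(S)=A_\ell\cup C$, with the \emph{core} $A_\ell$ and the set $C$ given in Tables~\ref{table_scheme} and~\ref{table_low}. The cores are the ten pairs from $\{1,\dots,5\}$.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{rccccccc}
\hline
$\ell$ & $A_\ell$ & $c-p(A_\ell)$ & $k_\ell$ & $\max J_\ell$ & $C$ & bounds on $p(C)$ & bounds on $e(B_\ell(S))$\\
\hline
1 & 45 & 56831 & 5 & 9 & Table~\ref{table_low} & 58103 & 1272\\
2 & 35 & 53306 & 6 & 12 & Table~\ref{table_low} & 53846--55275 & 540--1969\\
3 & 25 & 51757 & 6 & 13 & Table~\ref{table_low} & 51955--54713 & 198--2956\\
4 & 34 & 39031 & 4 & 10 & $X(S)$ & 39241--43136 & 210--4105\\
5 & 24 & 37482 & 4 & 11 & $X(S)$ & 38580--43136 & 1098--5654\\
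6 & 15 & 36834 & 4 & 12 & $X(S)$ & 37001--43136 & 167--6302\\
7 & 23 & 33957 & 4 & 13 & $X(S)$ & 34351--43136 & 394--9179\\
8 & 14 & 22559 & 3 & 12 & $X(S)$ & 26536--32709 & 3977--10150\\
9 & 13 & 19034 & 2 & 11 & $X_{s_1}\cup X_{s_2}$ & 19290--31147 & 256--12113\\
10 & 12 & 17485 & 2 & 12 & $X_{s_1}\cup X_{s_2}\cup\{\text{LV}\}$ & 18892--33148 & 1407--15663\\
\hline
\end{tabular}
\smallskip
\caption{A scheme with ten levels for $\vPL$}
\label{table_scheme}
\end{center}
\end{table}

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{cllc}
\hline
$\ell$ & $S$ & $C$ & $p(C)$\\
\hline
1 & $\{1,3,5,7,9\}$ & \{RO, BE, GR, CZ, FI\} & 58103\\
\hline
2 & $S\supseteq\{1,3,5,7\}$ & \{RO, BE, GR, CZ, SI\} & 54713\\
  & $\{1,3,5,8,10,12\}$ & \{RO, BE, GR, SE, SI\} & 53846\\
  & $\{1,3,6,8,10,12\}$ & \{RO, BE, HU, SE, IE\} & 55275\\
  & $\{1,4,6,8,10,12\}$ & \{RO, PT, HU, SE, IE\} & 54498\\
  & $\{2,4,6,8,10,12\}$ & \{NL, PT, HU, SE, BG\} & 54026\\
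\hline
3 & $s_1=1$ & $\{\text{RO, SI}\}\cup X_{s_2}\cup X_{s_3}\cup X_{s_4}$ & 51955--54713\\
  & $s_1=2,\ s_4=8$ & $\{\text{NL, PT, HU, SE}\}\cup X_{s_6}$ & 52196 or 54026\\
  & $s_1=2,\ s_4=9$ & $\{\text{NL, LT, HR, AT}\}\cup X_{s_2}\cup X_{s_3}$ & 52833--54032\\
  & $\{3,5,7,9,11,13\}$ & \{BE, GR, CZ, FI, AT, SK\} & 52084\\
\hline
\end{tabular}
\smallskip
\caption{The sets $C$ on the first three levels}
\label{table_low}
\end{center}
\end{table}

\smallskip\noindent\emph{Populations.} On level $\ell$, the differences $s_h-(2h-1)$ are non-decreasing in $h$ and lie in $\{0,\dots,\ell-1\}$. So the cases in Table~\ref{table_low} are exhaustive. In the first case of level~3, $\{s_2,s_3,s_4\}$ is a subset of $\{3,\dots,9\}$ that contains at most one of 8 and 9. These three groups therefore contribute between $9645+9879+10427=29951$ and $11204+10993+10512=32709$. In the second case $(s_2,s_3)=(4,6)$ and $s_6\in\{12,13\}$. In the third case $(s_2,s_3)$ is $(4,6)$, $(4,7)$ or $(5,7)$, and $s_5=11$. This confirms Table~\ref{table_low}.

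Consider levels 4--7. If $s_1\le2$, then $s_2$ and $s_3$ are non-consecutive elements of $\{3,\dots,11\}$, and $p(C)$ lies between $19772+9645+9824=39241$ and $19943+11204+10993=42140$. If $s_1\ge3$, then $p(C)\le 11204+10993+10512+10427=43136$, and we have the following lower bounds.
\begin{itemize}
\item If $s_4\le10$, the four smallest available groups give $9645+9698+9879+10231=39453$.
\item If $s_4=11$, then $p(C)\ge4\cdot9645=38580$.
\item If $s_4=12$, then $s_3\le10$ and at most one of 8 and 9 is in $S$, so $p(C)\ge9645+9879+10231+7246=37001$.
\item If $s_4=13$, then $s_3\le11$, so $p(C)\ge3\cdot9645+5416=34351$.
\end{itemize}
On level 8, $p(C)$ lies between $19772+9645$ and $19943+11204=31147$ if $s_1\le2$, and between $2\cdot9645+7246=26536$ and $32709$ otherwise. On levels 9 and 10 the two groups contribute at most $31147$, and at least $2\cdot9645$ and $9645+7246$, respectively. This confirms Table~\ref{table_scheme}. In particular all rounded excesses lie between 167 and 15663.

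\smallskip\noindent\emph{Sizes and intersections.} We always have $2\le|C|\le6$, and $|C|=6$ only if $11\in S$. On level~3, six states occur only when $s_4=9$, which forces $s_5=11$. On levels 4--8 the assertion holds because $S$ contains at most one of 9 and 10, and a group is omitted whenever $X_2$ is used. On the other levels $|C|\le5$. So (a) holds, and linked sets have at most $8+7=15$ members in total.

Each $C$ is contained in $\bigcup_{j\in S}X_j$, apart from SI, which is used only if $1\in S$, and LV, which is used only on level~10. Hence linked sets $B=A\cup C$ and $B'=A'\cup C'$ have $C\cap C'=\varnothing$ and $B\cap B'=A\cap A'$.

\smallskip\noindent\emph{Slacks.} It remains to choose $H$. Recall that $A$ and $A'$ are distinct pairs. If one of them contains state~1, let $H$ consist of that core and one further element of the other.
\begin{enumerate}
\item If $1\in A\cup A'$ and $5\notin A\cup A'$, then $e(H)\ge e(134)=41749$. The slack is at least $41749-2\cdot15663=10423$.
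\item If $1,5\in A\cup A'$, then $e(H)\ge e(145)=23949$. A set whose core contains 5 has excess at most 6302, so the slack is at least $23949-6302-15663=1984$.
\item If $1\notin A\cup A'$ and $234\subseteq A\cup A'$, take $H=234$, which contains $A\cap A'$. We have $e(H)=26826$, and the slack is at least $26826-2\cdot9179=8468$.
\item Otherwise $A\cup A'$ is one of $235$, $245$, $345$, and we take $H=A\cup A'$. If both cores contain 5, the slack is at least $e(345)-2\cdot2956=7477-5912=1565$. If only $A'$ does, then $H=A\cup\{5\}$ and
$$
e(H)-e(B)=p_5-p(C)\ge46508-43136=3372,
$$
so the slack is at least $3372-2956=416$.
\end{enumerate}
This establishes (b).
\end{proof}

The margin in this proof is small because all ten pairs of large states are used. Giving up two of them yields a bound that still exceeds 8 and has the same radius as the bound 7 for $\vEU$ in \cite{KN}.

\begin{proposition}
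\label{prop_nine}
Every Lisbon game on the $27$ states other than Poland whose relative population vector is within $\Vert\cdot\Vert_1$-distance $0.68\%$ of that of $\vPL$ has \emph{dimension at least $9$}.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lemma_margin} with $d=8$ and $\mu=1600$, so that $2\mu/p(N)>0.68\%$. Keep the groups $X_j$ and take $J_\ell=\{1,\dots,\ell+2k_\ell-2\}$. Levels $1,\dots,5$ have $k_\ell=4$ and the cores $25,34,24,15,23$, in this order. Levels $6,7,8$ have $k_\ell=3$ and the cores $14,13,12$. On level~1, where $S=\{1,3,5,7\}$, let $C=\{\text{RO, BE, GR, CZ, CY}\}$. On level~2 let $C=X(S)\cup\{\text{SI}\}$; here $s_1\le2$ and $s_3\le6$, so $|C|\le5$. On the other levels let $C=X(S)$. As before, linked sets have disjoint parts $C$ and at most 15 members in total.

The excess on level 1 is $53510-51757=1753$. By the estimates in the previous proof, $p(X(S))$ lies in $[39241,43136]$ on levels 2--4, in $[38580,43136]$ on level~5, and in $[26536,32709]$ on levels 6--8. So every excess is at least 1753. Moreover, every excess is at most 15663, it is at most 6302 if the core contains~5, and it is at most 9179 if the core does not contain~1. Cases (1)--(3) above therefore apply unchanged. Case~(4) arises only for the core $25$ together with $23$ or $24$, and gives a slack of at least $3372-1753=1619$.
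\end{proof}

The same tools determine the dimension for the full Council on a whole neighborhood of the 2014 data.

\begin{proposition}
\label{prop_eight}
Every Lisbon game on the $28$ states whose relative population vector is within $\Vert\cdot\Vert_1$-distance $1.25\%$ of that of $\vEU$ has \emph{dimension exactly $8$}. The upper bound $8$ holds up to distance $1.75\%$.
\end{proposition}

\begin{proof}
Now $c\approx177596$. The sets $12$, $156$ and $245$ have excess $-30959$, $-11812$ and $-4448$. A change by $1.75\%$ moves each excess by at most $0.00875\,p(N)<4440$. So Corollary~\ref{cor_upper} gives the upper bound.

For the lower bound we use Lemma~\ref{lemma_margin} with $d=7$ and $\mu=3175$, so that $2\mu/p(N)>1.25\%$. Take the groups
\begin{center}
\small
\begin{tabular}{c|ccccccccc}
$j$ & 1&2&3&4&5&6&7&8&9\\
\hline
$Y_j$ & RO & NL,\,LT & GR & BE & CZ & PT & SE & HU & BG,\,SI\\
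$p(Y_j)$ & 19943&19772&10993&11204&10512&10427&9645&9879&9307
\end{tabular}
\end{center}
and define $Y(S)$ as in (\ref{eq_trim}). Let $B_\ell(S)=A_\ell\cup R_\ell\cup Y(S)$, with the data of Table~\ref{table_eu28}. No group $Y_{10}$ is needed, because on level~2 we have $s_1\le2$ and the largest element of $S$ is omitted.

\begin{table}[ht]
\begin{center}
\small
\setlength\tabcolsep{4pt}
\begin{tabular}{ccccclrcc}
\hline
$\ell$ & $A_\ell$ & $c-p(A_\ell)$ & $k_\ell$ & $J_\ell$ & $R_\ell$ & $p(R_\ell)$ & $p(Y(S))$ & $e(B_\ell(S))$\\
\hline
1 & 24 & 50956 & 5 & $1,\dots,9$ & LV, EE & 3317 & 51093 & 3454\\
2 & 23 & 47431 & 5 & $1,\dots,10$ & $\varnothing$ & 0 & 51093--51453 & 3662--4022\\
3 & 14 & 36033 & 3 & $1,\dots,7$ & AT, MT & 8933 & 30284--31150 & 3184--4050\\
4 & 13 & 32508 & 3 & $1,\dots,8$ & FI, CY & 6309 & 30199--31510 & 4000--5311\\
5 & 12 & 30959 & 3 & $1,\dots,9$ & SK & 5416 & 29417--31510 & 3874--5967\\
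6 & 345 & 5997 & 1 & $3,\dots,8$ & $\varnothing$ & 0 & 9645--11204 & 3648--5207\\
7 & 156 & 11812 & 0 & $1,\dots,5$ & DK, IE, HR, LU & 15028 & 0 & 3216\\
\hline
\end{tabular}
\smallskip
\caption{A scheme with seven levels for $\vEU$}
\label{table_eu28}
\end{center}
\end{table}

On level 2 the indices of the groups used are $\{1,3,5,7\}$, $\{1,3,5,8\}$, $\{1,3,6,8\}$, $\{1,4,6,8\}$ or $\{2,4,6,8\}$. The populations are $51093$, $51327$, $51242$, $51453$ and $51282$. Level~1 uses only the first of these. On levels $\ell=3,4,5$ with $s_1\le2$ we have $3\le s_2\le\ell+2$, so $p(Y(S))$ lies between $19772+p(Y_{\ell+2})$ and $31147$. With $s_1\ge3$ the possible values are $31150$ if $s_3=7$; they are $31299$, $31384$, $31510$ if $s_3=8$; and they range from $29464$ to $30938$ if $s_3=9$. This confirms Table~\ref{table_eu28}. The set on level~1 has eight members and all others have between four and seven. So (a) and the size condition in (b) hold.

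The sets $R_\ell$ and $Y_j$ are pairwise disjoint, so linked sets meet only within their cores. We choose $H$ as follows.
\begin{enumerate}
\item For the cores $156$ and $14$ take $H=145$. The slack is at least $10475-3216-4050=3209$.
\item For $156$ and one of $12$, $23$, $24$ take $H=125$. For $156$ and one of $13$, $345$ take $H=135$. In both cases $e(H)\ge14000$, and the slack is at least $14000-3216-5967=4817$.
\item For two of the cores $23$, $24$, $345$ take $H=234$. The slack is at least $13352-5207-4022=4123$.
\item In all other cases one core is $\{1,a\}$ with $a\in\{2,3,4\}$, and the other contains some $b\in\{2,3,4\}\setminus\{a\}$. Take $H=\{1,a,b\}$. The slack is at least $28275-2\cdot5967=16341$.
\end{enumerate}
All rounded excesses and slacks are at least $3184>\mu+7$.
\end{proof}

\section{Concluding remarks}
\noindent
Excluding Poland from the vote raises the dimension of the Council's rule from 8 to 11. Lemma~\ref{lemma_upper} shows where the three extra games come from. The population needed to block drops by about 13.5 million, so Italy and Spain form a heavy triple with France and with the United Kingdom.

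For the data of Table~\ref{table_pop}, no other exclusion of a single state gives a larger value. If one of the six largest states is excluded, then $c>149000$, while the first, fifth and sixth largest participants have joint population at most $147231$. If a smaller state is excluded, the corresponding figures are $c>170000$ and $165784$. In every case the two largest participants stay below $c$ and the three largest exceed it. Thus Article~238(3)(a) yields a Lisbon game, and Corollary~\ref{cor_upper} bounds its dimension by~11.

The lower bounds of 8 in \cite{KW,LMS} use trades among three losing coalitions, and Kober and Weltge note that they found no ordinary graph of chromatic number above 7. The proof of Proposition~\ref{prop_eight} shows that the graph of 2-trades of $\vEU$ already has chromatic number 8.

We do not claim that the radii in Section~\ref{sec_bounds} are optimal. It would be interesting to know how far the populations must move before the dimension for the full Council changes, and whether another group of participants that occurs in practice gives a dimension above 11. Our arguments do not address the co-dimension of $\vEU$, for which \cite{KN} gives the lower bound 2000.

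\end{document}
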